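\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\def\tP{{\tilde{P}}}
\def\tnu{{\tilde{\nu}}}
\def\tC{{\tilde{C}}}
\def\mbpi{{\boldsymbol{\pi}}}
\def\hH{{\hat{H}}}
\def\Bayes{{\mathrm{B}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Bern}{Bern}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Binary Hypothesis Testing Under Contaminated Likelihoods: The Exact Worst-Case Loss in Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Under label noise, each of the two likelihoods in a hypothesis test is seen only after being mixed with the other in an unknown proportion. We ask how close one can come to the true Bayes risk when the contaminated likelihoods are known exactly and the decision is based on $n$ independent observations from a true likelihood. Suppose that both proportions are at most $\eps\in(0,1)$ and that their sum is less than one. For arbitrary distinct likelihoods, we construct a rule that does not know the proportions and attains the fraction
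\[
\xi(\eps)=\frac{\log\bigl((1+\eps)/(2\sqrt{\eps})\bigr)}{\log\bigl((1+\eps)/\eps\bigr)}
\]
of the true Chernoff exponent. For every $\eps$, a Bernoulli example shows that no larger fraction can be guaranteed. The fraction is always below $1/2$ and tends to $1/2$ as $\eps\to0$. When no bound on the proportions is available, the same function gives the exact worst-case fraction in terms of the total variation distance between the contaminated likelihoods. By comparison, the minimax criterion of Wei and Varshney, applied to $n$ observations, guarantees no positive fraction uniformly over likelihoods.
\end{abstract}
\begin{IEEEkeywords}
Chernoff information, competitive minimax, error exponents, label noise, signal detection theory
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

When two likelihoods contaminate each other in unknown proportions, many pairs of true likelihoods are consistent with what is observed, and a single decision rule has to serve them all. In this paper we determine what this costs in error exponent, in the worst case over likelihoods. We give a rule that attains an explicit fraction of the optimal exponent of every consistent pair, and a lower bound showing that the fraction cannot be improved.

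The question arises whenever a decision rests on several observations that share a class. A detector may be calibrated on individual particles from two impure sources and then be asked to identify a pure source from $n$ emissions. Similarly, records with noisy labels may be used to classify a batch of new records that are known to belong together. The Bayes risks of the consistent pairs then decay at different exponential rates. A rule designed for the hardest pair may therefore be very far from optimal for the true one.

Our starting point is the work of Wei and Varshney \cite{WV}, which builds on the mutual contamination model of \cite{SBH,BFHPS}. For one observation and without an irreducibility assumption, they describe the admissible proportions as a polygon and minimize the largest Bayes risk over it. They propose two other criteria for future study: the largest deviation from the true Bayes risk, and the average risk. We measure the deviation on the exponential scale. Section~\ref{sec:theory} proves a sharp inequality for four distributions on a line. Section~\ref{sec:test} uses it to show that the best fraction that can be guaranteed with proportions at most $\eps$ is $\xi(\eps)$, with bounds that match up to polynomial factors at every $n$. That section also shows that the minimax, additive deviation and average criteria can each yield an arbitrarily small fraction, the last for any fixed prior whose support includes zero contamination. Section~\ref{sec:numerical} gives numerical values.

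In the wider literature, asking for a fraction of the optimal exponent is the competitive minimax approach of Feder and Merhav \cite{FM}; see also \cite{LM,HWM}. Our rule is a variant of their weighted generalized likelihood ratio test. For a given family on a finite alphabet, their approach turns the best fraction into a variational problem. Our contribution is its closed-form worst case over all mutual contamination problems, on arbitrary observation spaces. For one observation and equally weighted errors, it is known that contamination can be ignored without loss \cite{MvROW}, and ignoring label noise is nearly minimax in a more general classification setting \cite{ZZGS}. Our results show that this immunity does not survive repeated observation. Huber's model \cite{Huber} is different, since there an arbitrary distribution corrupts the observations being tested. In that model, imprecise knowledge of the contamination level can cost polynomial factors in sample size \cite{VPJ}.

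\section{Problem Statement}
\label{sec:prob}

Under hypothesis $h_i$, $i=0,1$, the observations $Y_1,\dots,Y_n$ are independent with distribution $P_i$ on an arbitrary measurable space. The designer knows only the single-observation distributions
\begin{equation}\label{eqn:model}
\tP_0=(1-\pi_0)P_0+\pi_0P_1,\qquad \tP_1=(1-\pi_1)P_1+\pi_1P_0,
\end{equation}
where $\pi_0,\pi_1\ge0$, $\pi_0+\pi_1<1$ and $\tP_0\neq\tP_1$. We call $\mbpi=(\pi_0,\pi_1)$ \emph{feasible} if the solution $(P_0^{\mbpi},P_1^{\mbpi})$ of \eqref{eqn:model} consists of probability distributions. Side information confines $\mbpi$ to a known non-empty set $\Pi$ of feasible points. The setting of \cite{WV} is $n=1$ with $\Pi$ a polygon.

A rule $\hH_n$, possibly randomized, has error probability $R_i(\hH_n,\mbpi)$ under $h_i$ and Bayes risk
\[
R_\Bayes(\hH_n,\mbpi)=w_0R_0(\hH_n,\mbpi)+w_1R_1(\hH_n,\mbpi).
\]
The fixed weights $w_0,w_1>0$ combine priors and costs. For distributions $P,Q$ with densities $p,q$, the Chernoff information is
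\[
C(P,Q)=-\log\inf_{0<s<1}\int p^sq^{1-s}\in[0,\infty].
\]
We write $C(\mbpi)=C(P_0^{\mbpi},P_1^{\mbpi})$. By Chernoff's theorem \cite{Chernoff}, the true Bayes risk $R_n^\ast(\mbpi)=\min_{\hH_n}R_\Bayes(\hH_n,\mbpi)$ satisfies $-\frac1n\log R_n^\ast(\mbpi)\to C(\mbpi)$. We say that a sequence of rules, not depending on $\mbpi$, \emph{attains the fraction} $\gamma>0$ if
\begin{equation}\label{eqn:fraction}
\liminf_{n\to\infty}-\frac1n\log R_\Bayes(\hH_n,\mbpi)\ge\gamma\,C(\mbpi)\qquad\text{for all }\mbpi\in\Pi.
\end{equation}

Throughout the paper, $\eps\in(0,1)$ and
\begin{equation}\label{eqn:constants}
\beta=\frac{\eps}{1+\eps},\qquad \kappa=2\sqrt{\beta(1-\beta)}=\frac{2\sqrt\eps}{1+\eps},\qquad \xi=\xi(\eps)=\frac{\log(1/\kappa)}{\log(1/\beta)}.
\end{equation}
Thus $\beta^\xi=\kappa$. Since $\sqrt\beta<\kappa<1$, we have $0<\xi<1/2$, and $\xi\to1/2$ as $\eps\to0$.

We write $\Bern(x)$ for the Bernoulli distribution with mean $x$, and $d(t\|x)=t\log\frac tx+(1-t)\log\frac{1-t}{1-x}$. For a binomial variable $N$ with parameters $n$ and $x\in(0,1)$, we use the standard bounds \cite[Ch.~11]{CT}, \cite{Chernoff}
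\begin{equation}\label{eqn:binomial}
\Pr(N\ge nt)\le e^{-nd(t\|x)}\quad(x\le t\le1),\qquad \Pr(N=\lceil nt\rceil)=e^{-nd(t\|x)+o(n)}\quad(0<t<1).
\end{equation}

\section{Divergence Theory for the Contamination Model}
\label{sec:theory}

This section compares the null distribution of one feasible model with the alternative distribution of another. A rule must separate these two, and its two errors are held to different standards.

We begin with the geometry of the model \cite{SBH,BFHPS,WV}. Put $L_t=(1-t)\tP_0+t\tP_1$ and $\sigma_i(\mbpi)=\pi_i/(1-\pi_0-\pi_1)$. Solving \eqref{eqn:model} gives
\begin{equation}\label{eqn:line}
P_0^{\mbpi}=L_{-\sigma_0},\qquad P_1^{\mbpi}=L_{1+\sigma_1},\qquad \pi_i=\frac{\sigma_i}{1+\sigma_0+\sigma_1}.
\end{equation}
Let $\tnu_i=\max\{\nu:\tP_i\ge\nu\tP_{1-i}\}<1$ be the maximal mixture proportions of the contaminated pair. Then $\mbpi$ is feasible exactly when $\sigma_i/(1+\sigma_i)\le\tnu_i$ for $i=0,1$. In particular, the probability distributions on the line $\{L_t\}$ form a closed bounded segment.

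We measure the uncertainty left by the side information through the \emph{width}
\begin{equation}\label{eqn:width}
\omega(\Pi)=\max_{i=0,1}\ \sup_{\mbpi,\mbpi'\in\Pi}\frac{\sigma_i(\mbpi)-\sigma_i(\mbpi')}{1+\sigma_0(\mbpi)+\sigma_1(\mbpi)}.
\end{equation}
The width of a single point is zero. By \eqref{eqn:line},
\begin{equation}\label{eqn:widthBound}
\omega(\Pi)\le\sup_{\mbpi\in\Pi}\max\{\pi_0,\pi_1\}\le\max\{\tnu_0,\tnu_1\}.
\end{equation}

Let $V(P,Q)=1-\int\min\{p,q\}$ be the total variation distance and $\rho(P,Q)=\int\sqrt{pq}$ the Bhattacharyya coefficient. We need the familiar inequalities
\begin{equation}\label{eqn:basic}
e^{-C(P,Q)}\ge1-V(P,Q),\qquad e^{-C(P,Q)}\ge\rho(P,Q)^2.
\end{equation}
The first follows from $p^sq^{1-s}\ge\min\{p,q\}$, and the second from $\rho^2\le\int p^sq^{1-s}\int p^{1-s}q^s\le\int p^sq^{1-s}$. Also, $\int p^sq^{1-s}$ is concave in $q$ and is largest at $q=p$. Hence, if $Q'$ is a mixture of $P$ and $Q$, then
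\begin{equation}\label{eqn:monotone}
\rho(P,Q')\ge\rho(P,Q),\qquad C(P,Q')\le C(P,Q).
\end{equation}

Four probability distributions $(A^+,A,B,B^+)$ form a \emph{chain} with weights $\alpha_0,\alpha_1\in[0,1)$ if
\begin{equation}\label{eqn:chain}
A=(1-\alpha_0)A^++\alpha_0B,\qquad B=(1-\alpha_1)B^++\alpha_1A.
\end{equation}
We denote their densities by $a^+,a,b,b^+$ and put
\[
C_A=C(A,B^+),\qquad C_B=C(A^+,B).
\]
Our aim is to test $A$ against $B$ with error exponent $\xi C_A$ under $A$ and $\xi C_B$ under $B$. The first lemma bounds the total increase in squared Hellinger distance from extending the pair at each end.

\begin{lemma}\label{lem:hellinger}
For a chain with $\alpha_0,\alpha_1\le\eps$,
\[
2-\rho(A,B^+)-\rho(A^+,B)\le K\bigl(1-\rho(A,B)\bigr),
\]
where
\[
K=\frac{2(1-\sqrt\beta)}{1-\kappa}=\frac{1+(\sqrt{1+\eps}-\sqrt\eps)^2}{(1-\sqrt\eps)^2}.
\]
\end{lemma}
\begin{IEEEproof}
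Since $2(1-\rho(P,Q))=\int(\sqrt p-\sqrt q)^2$, it suffices to prove the pointwise bound
\begin{equation}\label{eqn:pointwise}
\bigl(\sqrt b-\sqrt{a^+}\bigr)^2+\bigl(\sqrt{b^+}-\sqrt a\bigr)^2\le K\bigl(\sqrt b-\sqrt a\bigr)^2.
\end{equation}
If $a=b$, all four densities agree. Otherwise, by symmetry and homogeneity, we may take $b=1$ and $a=r\in[0,1)$. Put
\[
\ell=\frac{\eps}{1-\eps},\qquad x=r-\ell(1-r),\qquad z=1+\ell(1-r).
\]
By \eqref{eqn:chain}, $\max\{x,0\}\le a^+\le r$ and $1\le b^+\le z$. The left side of \eqref{eqn:pointwise}, divided by $(1-\sqrt r)^2$, is therefore at most
\[
\Phi(r)=\left(\frac{1-\sqrt{\max\{x,0\}}}{1-\sqrt r}\right)^2+\left(\frac{\sqrt z-\sqrt r}{1-\sqrt r}\right)^2.
\]
At $r=\eps$ we have $x=0$ and $z=1+\eps$, so $\Phi(\eps)=K$. We show that this is the maximum of $\Phi$.

Because $z-r=1-x=(1+\ell)(1-r)$, the second term of $\Phi$ equals $(1+\ell)^2v^2$, where
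\[
v=\frac{1+\sqrt r}{\sqrt z+\sqrt r}=\left(1+\frac{\sqrt z-1}{1+\sqrt r}\right)^{-1}.
\]
This shows that $v\le1$ and that $v$ increases with $r$. On $[0,\eps]$ the first term is $(1-\sqrt r)^{-2}$, so $\Phi$ increases there.

On $(\eps,1)$ we have $\Phi=(1+\ell)^2(u^2+v^2)$ with $u=(1+\sqrt r)/(1+\sqrt x)\ge1$. As $(\log v)'\ge0$ and $v\le u$,
\[
\tfrac12(u^2+v^2)'=u^2(\log u)'+v^2(\log v)'\le u^2(\log uv)'.
\]
Differentiating with $x'=1+\ell$ and $z'=-\ell$ gives
\begin{align*}
2(\log uv)'={}&\frac{2}{\sqrt r(1+\sqrt r)}-\frac1{\sqrt x(1+\sqrt x)}-\frac1{\sqrt r(\sqrt z+\sqrt r)}\\
&-\ell\left[\frac1{\sqrt x(1+\sqrt x)}-\frac1{\sqrt z(\sqrt z+\sqrt r)}\right].
\end{align*}
The bracket is non-negative because $x\le r\le1\le z$. Dropping it and using $\sqrt x\le\sqrt r$ in the second term, we obtain
\[
2(\log uv)'\le\frac{2-u-v}{\sqrt r(1+\sqrt r)}.
\]
Finally, $x+z=1+r$ and concavity of the square root give $\sqrt x+\sqrt z\le1+\sqrt r$. This says that $1/u+1/v\le2$, and hence $u+v\ge2$. Thus $\Phi$ is non-increasing on $(\eps,1)$.
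\end{IEEEproof}

When $A$ and $B$ are not too far apart, Lemma~\ref{lem:hellinger} can be converted into a bound on Chernoff information with the constant $\xi$.

\begin{lemma}\label{lem:close}
For a chain with $\alpha_0,\alpha_1\le\eps$ and $V(A,B)\le1-2\beta$,
\[
\rho(A,B)\le e^{-\xi(C_A+C_B)/2}.
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{eqn:chain},
\[
V(A,B^+)=\frac{V(A,B)}{1-\alpha_1}\le\frac{1-2\beta}{1-\eps}=1-\beta,
\]
and the same bound holds for $V(A^+,B)$. Define
\[
X=\max\{\rho(A,B^+),\sqrt\beta\},\qquad Y=\max\{\rho(A^+,B),\sqrt\beta\},\qquad Z=\rho(A,B).
\]
The two inequalities in \eqref{eqn:basic} give $X^2\le e^{-C_A}$ and $Y^2\le e^{-C_B}$. It is therefore enough to prove $Z\le(XY)^\xi$.

This is immediate if $Z\le\kappa=\beta^\xi$. Otherwise $Z>\sqrt\beta$, so $X,Y\le Z$ by \eqref{eqn:monotone}. Lemma~\ref{lem:hellinger} gives
\[
Z\le f(X,Y):=1-\frac{2-X-Y}{K}.
\]
Assume by symmetry that $X\le Y$. Then $(X,Y)$ lies in the region $\sqrt\beta\le X\le Y\le f(X,Y)$. Since $K>2$, this region is the triangle with vertices $(\sqrt\beta,\sqrt\beta)$, $(1,1)$ and $(\sqrt\beta,y_0)$, where $1-y_0=(1-\sqrt\beta)/(K-1)$. Equivalently,
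\begin{equation}\label{eqn:y0}
\frac1{1-y_0}+\frac1{1-\sqrt\beta}=\frac2{1-\kappa}.
\end{equation}
The function $(XY)^\xi-f(X,Y)$ is concave because $\xi<1/2$, so we need only check that it is non-negative at the vertices. It vanishes at the first two. At the third, where $f=y_0$, the required inequality is
\begin{equation}\label{eqn:third}
(1-\xi)\log(1/y_0)\ge\xi\log(1/\sqrt\beta).
\end{equation}

To prove it, consider the logarithmic mean of $t$ and $t-1$,
\[
\Lambda(t)=\frac{1}{\log t-\log(t-1)}=\int_0^1t^s(t-1)^{1-s}\,ds,\qquad t>1.
\]
It is concave, since each integrand is, and $\Lambda(1/(1-y))=1/\log(1/y)$ for $y\in(0,1)$. Applying concavity to \eqref{eqn:y0} yields
\[
\frac1{\log(1/y_0)}+\frac1{\log(1/\sqrt\beta)}\le\frac2{\log(1/\kappa)}=\frac1{\xi\log(1/\sqrt\beta)},
\]
which rearranges to \eqref{eqn:third}.
\end{IEEEproof}

The restriction on $V(A,B)$ cannot be dropped, because $C_A$ can be infinite while $\rho(A,B)>0$. For distributions that are far apart we count observations instead. The next lemma provides the threshold.

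\begin{lemma}\label{lem:threshold}
For $x\in(0,1)$, let $\tau(x)$ be the unique solution in $(x,1)$ of
\[
d(\tau\|x)=\xi\log(1/x).
\]
Then $\tau$ is non-decreasing and concave, $\tau\ge\xi$, and $\tau(\beta)=1/2$.
\end{lemma}
\begin{IEEEproof}
The solution exists and is unique because $d(\cdot\|x)$ increases strictly from $0$ to $\log(1/x)$ on $[x,1]$. We have $\tau(\beta)=1/2$ because $d(1/2\|\beta)=\log(1/\kappa)$. Put
\[
u=\frac{\tau-x}{1-x}\in(0,1),\qquad \lambda=\log\frac{\tau(1-x)}{x(1-\tau)}>0.
\]
Convexity of $d(\cdot\|x)$ gives $d(\tau\|x)\le u\log(1/x)$. Hence $u\ge\xi$ and $\tau=u+x(1-u)\ge\xi$.

The function $F(x,\tau)=d(\tau\|x)+\xi\log x$ has partial derivatives $F_\tau=\lambda$ and $F_x=-(u-\xi)/x$. By the implicit function theorem, $\tau$ is smooth and
\[
s:=x\tau'=\frac{u-\xi}{\lambda}\ge0.
\]
Differentiating $F(x,\tau(x))=0$ twice gives
\[
-x^2\lambda\tau''=\tau-\xi+\frac{x^2(1-\tau)}{(1-x)^2}-\frac{2s}{1-x}+\frac{s^2}{\tau(1-\tau)}.
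\]
Substitute $\tau-\xi=x(1-u)+s\lambda$ and $1-\tau=(1-x)(1-u)$, and apply the arithmetic--geometric mean inequality:
\begin{align*}
-(1-x)x^2\lambda\tau''&=x(1-u)+\frac{s^2}{\tau(1-u)}+s\bigl((1-x)\lambda-2\bigr)\\
&\ge s\left(2\sqrt{x/\tau}+(1-x)\lambda-2\right).
\end{align*}
The last expression is non-negative, since
\[
(1-x)\lambda=\int_x^\tau\frac{1-x}{t(1-t)}\,dt\ge\log\frac\tau x\ge2-2\sqrt{x/\tau}.
\]
Therefore $\tau''\le0$.
\end{IEEEproof}

We extend $\tau$ to $x=0$ by continuity, which preserves all of these properties. Lemmas~\ref{lem:close} and \ref{lem:threshold} cover complementary ranges of $V(A,B)$ and combine as follows.

\begin{theorem}\label{thm:chain}
Consider a chain for which $\alpha_0,\alpha_1\le\eps$ or $V(A,B)\ge1-2\beta$. For every $n\ge1$ and all real numbers $E_A\le\xi C_A$ and $E_B\le\xi C_B$,
\[
\int\min\bigl\{e^{nE_A}a^{\otimes n},\,e^{nE_B}b^{\otimes n}\bigr\}\le2.
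\]
\end{theorem}
\begin{IEEEproof}
If $V(A,B)<1-2\beta$, bound the minimum by the geometric mean. By Lemma~\ref{lem:close}, the integral is at most $\bigl(e^{(E_A+E_B)/2}\rho(A,B)\bigr)^n\le1$.

If $V(A,B)\ge1-2\beta$, let $S=\{b>a\}$ be the Scheff\'e set \cite{DL}, and put $x=A(S)$ and $y=B(S^c)$. Then $x+y=1-V(A,B)\le2\beta$, so Lemma~\ref{lem:threshold} gives
\begin{equation}\label{eqn:tauSum}
\tau(x)+\tau(y)\le2\tau\left(\frac{x+y}2\right)\le2\tau(\beta)=1.
\end{equation}
By \eqref{eqn:chain}, $b^+>a$ on $S$ and $a^+\ge b$ on $S^c$. With \eqref{eqn:basic}, this yields
\[
x\le\int\min\{a,b^+\}\le e^{-C_A},\qquad y\le\int\min\{a^+,b\}\le e^{-C_B}.
\]
Let $N$ be the number of observations in $S$ and let $D=\{N\ge n\tau(x)\}$. Outside $D$ we have $n-N\ge n\tau(y)$ by \eqref{eqn:tauSum}. The tail bound in \eqref{eqn:binomial} now gives
\[
A^{\otimes n}(D)\le x^{n\xi},\qquad B^{\otimes n}(D^c)\le y^{n\xi}.
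\]
These bounds also hold when $x=0$ or $y=0$, because $\tau(0)>0$. Using the first term of the minimum on $D$ and the second on $D^c$, we bound the integral by $e^{nE_A}x^{n\xi}+e^{nE_B}y^{n\xi}\le2$.
\end{IEEEproof}

\section{Contamination-Adaptive Hypothesis Testing}
\label{sec:test}

We now pass from pairs of models to a single rule for all of $\Pi$, and then show that its guarantee cannot be improved. Either of the following conditions is sufficient:
\[
\text{(W)}\quad\omega(\Pi)\le\eps,\qquad\qquad\text{(V)}\quad V(\tP_0,\tP_1)\ge\frac{1-\eps}{1+\eps}=1-2\beta.
\]
By \eqref{eqn:widthBound}, condition (W) holds whenever both proportions are known to be at most $\eps$. Condition (V) involves no side information.

Let $Q_0$ and $Q_1$ be the endpoints of the segment of probability distributions on $\{L_t\}$, with densities $f_0$ and $f_1$. They are the mutually irreducible pair of \cite{SBH}. Write $P_i^{\mbpi}=(1-\theta_i)Q_0+\theta_iQ_1$ with $\theta_i=\theta_i(\mbpi)\in[0,1]$. Let $m_k(y_1,\dots,y_n)\ge0$ be the coefficient of $z^k$ in $\prod_{j=1}^n\bigl(f_0(y_j)+zf_1(y_j)\bigr)$. The joint density under $h_i$ is then
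\begin{equation}\label{eqn:expansion}
(p_i^{\mbpi})^{\otimes n}=\sum_{k=0}^n\theta_i^k(1-\theta_i)^{n-k}\,m_k.
\end{equation}
This expansion has $n+1$ terms on any observation space, and it takes the place of the method of types.

To allow for $C(\mbpi)=\infty$, let $\mathcal I$ be the set of pairs $(\mbpi,E)\in\Pi\times[0,\infty)$ with $E\le\xi C(\mbpi)$. With the conventions $0^0=1$ and $\infty\cdot0=0$, define
\begin{equation}\label{eqn:rule}
g_{i,k}=\sup_{(\mbpi,E)\in\mathcal I}e^{nE}\,\theta_i^k(1-\theta_i)^{n-k},\qquad G_i=\sum_{k=0}^ng_{i,k}\,m_k.
\end{equation}
The rule $\hH_n^\circ$ decides $h_1$ if $G_1>G_0$ and $h_0$ otherwise. The idea of weighting each likelihood by its target exponent is that of \cite{FM}.

\begin{theorem}\label{thm:upper}
Under (W) or (V), for every $n\ge1$ and every $\mbpi\in\Pi$,
\[
R_0(\hH_n^\circ,\mbpi)+R_1(\hH_n^\circ,\mbpi)\le2(n+1)^2\,e^{-n\xi C(\mbpi)}.
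\]
In particular, these rules attain the fraction $\xi(\eps)$.
\end{theorem}
\begin{IEEEproof}
We first show that any $(\mbpi,E),(\mbpi',E')\in\mathcal I$ satisfy
\begin{equation}\label{eqn:pair}
\int\min\bigl\{e^{nE}(p_0^{\mbpi})^{\otimes n},\,e^{nE'}(p_1^{\mbpi'})^{\otimes n}\bigr\}\le2.
\end{equation}
Write $\sigma_i=\sigma_i(\mbpi)$ and $\sigma_i'=\sigma_i(\mbpi')$, and set
\[
A^+=L_{-\max\{\sigma_0,\sigma_0'\}},\quad A=P_0^{\mbpi},\quad B=P_1^{\mbpi'},\quad B^+=L_{1+\max\{\sigma_1,\sigma_1'\}}.
\]
By \eqref{eqn:line}, these form a chain with weights
\[
\alpha_0=\frac{\max\{\sigma_0'-\sigma_0,0\}}{1+\sigma_0'+\sigma_1'},\qquad \alpha_1=\frac{\max\{\sigma_1-\sigma_1',0\}}{1+\sigma_0+\sigma_1}.
\]
Under (W), both weights are at most $\eps$. Under (V), $V(A,B)=(1+\sigma_0+\sigma_1')V(\tP_0,\tP_1)\ge1-2\beta$. Moreover, $P_1^{\mbpi}$ is a mixture of $A$ and $B^+$, and $P_0^{\mbpi'}$ is a mixture of $A^+$ and $B$. Hence $C(\mbpi)\le C_A$ and $C(\mbpi')\le C_B$ by \eqref{eqn:monotone}, and Theorem~\ref{thm:chain} gives \eqref{eqn:pair}.

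Fix $k,l\in\{0,\dots,n\}$. Inequality \eqref{eqn:pair} remains true if the first density is replaced by the $k$th term of its expansion \eqref{eqn:expansion} and the second by its $l$th term. Choose two sequences in $\mathcal I$ along which the resulting coefficients are non-decreasing and converge to $g_{0,k}$ and $g_{1,l}$. Monotone convergence gives $\int\min\{g_{0,k}m_k,\,g_{1,l}m_l\}\le2$. The minimum of two sums of non-negative terms is at most the sum of the pairwise minima, so
\[
\int\min\{G_0,G_1\}\le2(n+1)^2.
\]
For $(\mbpi,E)\in\mathcal I$, equations \eqref{eqn:expansion} and \eqref{eqn:rule} give $e^{nE}(p_i^{\mbpi})^{\otimes n}\le G_i$. Therefore
\[
e^{nE}\bigl(R_0(\hH_n^\circ,\mbpi)+R_1(\hH_n^\circ,\mbpi)\bigr)\le\int_{G_1>G_0}G_0+\int_{G_1\le G_0}G_1=\int\min\{G_0,G_1\}.
\]
Letting $E$ increase to $\xi C(\mbpi)$ completes the proof.
\end{IEEEproof}
\begin{remark}
The weights $g_{i,k}$ do not depend on the observations, and all the $m_k$ can be computed from the density values in $O(n^2)$ arithmetic operations. The quotient in \eqref{eqn:width} equals $\pi_i-(1-\pi_0-\pi_1)\sigma_i(\mbpi')$, which is affine in $\mbpi$ and linear-fractional in $\mbpi'$. For a polygon, the width is therefore found by a search over vertices, as is the worst-case risk in \cite{WV}.
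\end{remark}

The matching lower bound needs only two models and binary observations.

\begin{theorem}\label{thm:lower}
Let $\tP_0=\Bern(\beta)$ and $\tP_1=\Bern(1-\beta)$. Then (W) and (V) hold for every $\Pi$. The points $\mbpi=(0,\eps)$ and $\mbpi'=(\eps,0)$ are feasible, with $C(\mbpi)=C(\mbpi')=\log(1/\beta)$. For every $n\ge1$ and every rule $\hH_n$,
\begin{equation}\label{eqn:lower}
R_0(\hH_n,\mbpi)+R_1(\hH_n,\mbpi')\ge\frac{\sqrt\eps}{n+1}\,e^{-n\xi\log(1/\beta)}.
\end{equation}
Consequently, if $\Pi$ contains both points, no sequence of rules attains a fraction larger than $\xi(\eps)$.
\end{theorem}
\begin{IEEEproof}
Here $V(\tP_0,\tP_1)=1-2\beta$ and $\tnu_0=\tnu_1=\beta/(1-\beta)=\eps$. This gives (V) and, by \eqref{eqn:widthBound}, (W). The true pairs at $\mbpi$ and $\mbpi'$ are
\begin{equation}\label{eqn:twoModels}
\bigl(\Bern(\beta),\Bern(1)\bigr)\qquad\text{and}\qquad\bigl(\Bern(0),\Bern(1-\beta)\bigr).
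\end{equation}
Each has Chernoff information $-\log\inf_{0<s<1}\beta^s=\log(1/\beta)$.

The left side of \eqref{eqn:lower} is the sum of the two errors in a test of $\Bern(\beta)$ against $\Bern(1-\beta)$. It is at least the sum, over all binary sequences, of the smaller of the two likelihoods. Keeping only the sequences with $k=\lceil n/2\rceil$ ones gives the lower bound
\[
\binom nk\beta^k(1-\beta)^{n-k}\ge\frac{2^n}{n+1}\sqrt{\frac\beta{1-\beta}}\,\bigl(\beta(1-\beta)\bigr)^{n/2}=\frac{\sqrt\eps}{n+1}\,\kappa^n.
\]
This is \eqref{eqn:lower}, because $\kappa=\beta^\xi$. If \eqref{eqn:fraction} held at both points with $\gamma>\xi$, then \eqref{eqn:lower} would fail for large $n$.
\end{IEEEproof}
\begin{remark}
The conclusion does not depend on vanishing likelihoods. Replace $\Bern(1)$ and $\Bern(0)$ in \eqref{eqn:twoModels} by $\Bern(1-\delta)$ and $\Bern(\delta)$, with $0<\delta<\beta$. The new pairs are feasible, \eqref{eqn:lower} is unchanged, and their Chernoff information tends to $\log(1/\beta)$ as $\delta\to0$. Thus $\xi(\eps)$ is also optimal when $\Pi$ consists of all feasible models with full support.
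\end{remark}

Theorems~\ref{thm:upper} and \ref{thm:lower} show that $\xi(\eps)$ is exactly the largest fraction that can be guaranteed over all likelihoods when both proportions are at most $\eps$. They also settle the case in which nothing is known about the proportions.

\begin{cor}\label{cor:noSide}
Let $\Pi$ be the set of all feasible points, and let $v\in(0,1)$. The largest fraction attainable for every contaminated pair with $V(\tP_0,\tP_1)=v$ is
\[
\xi\left(\frac{1-v}{1+v}\right)=\frac{\log\bigl(1/(1-v^2)\bigr)}{2\log\bigl(2/(1-v)\bigr)}.
\]
The largest fraction attainable for every contaminated pair with $\max\{\tnu_0,\tnu_1\}=\eps$ is $\xi(\eps)$.
\end{cor}
\begin{IEEEproof}
Theorem~\ref{thm:upper} applies under (V) in the first case, with $\eps=(1-v)/(1+v)$, and under (W) in the second. The pair in Theorem~\ref{thm:lower} belongs to both classes.
\end{IEEEproof}

A positive fraction is thus available without side information. Conversely, even very precise side information cannot raise the worst-case fraction to one half, as long as it leaves an open set of proportions.

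\begin{cor}\label{cor:half}
Let $\Pi_0$ be any subset of $\{\pi_0,\pi_1\ge0,\ \pi_0+\pi_1<1\}$ with non-empty interior. There are Bernoulli distributions $\tP_0,\tP_1$ such that the set $\Pi$ of feasible points in $\Pi_0$ is non-empty and no sequence of rules attains the fraction $1/2$.
\end{cor}
\begin{IEEEproof}
The map $\mbpi\mapsto(\sigma_0,\sigma_1)$ is a homeomorphism onto the non-negative quadrant. Hence $\Pi_0$ contains two points with $\sigma$-coordinates $(s_0,s_1+\delta)$ and $(s_0+\delta,s_1)$ for some $s_0,s_1\ge0$ and $\delta>0$. Put $T=1+s_0+s_1+2\delta$, and choose $\tP_0,\tP_1$ so that $L_t=\Bern\bigl((t+s_0+\delta)/T\bigr)$. By \eqref{eqn:line}, the two true pairs are those in \eqref{eqn:twoModels}, with $\beta$ replaced by $\delta/T\in(0,1/2)$. The proof of Theorem~\ref{thm:lower} bounds the fraction by $\xi\bigl(\delta/(T-\delta)\bigr)<1/2$.
\end{IEEEproof}

It remains to compare $\hH_n^\circ$ with the criterion of \cite{WV} and the two alternatives proposed there. Applied to $n$ observations, they select a rule that minimizes
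\begin{enumerate}
\item[(i)] the largest risk, $\sup_{\mbpi\in\Pi}R_\Bayes(\hH_n,\mbpi)$;
\item[(ii)] the largest additive deviation, $\sup_{\mbpi\in\Pi}\bigl(R_\Bayes(\hH_n,\mbpi)-R_n^\ast(\mbpi)\bigr)$; or
\item[(iii)] the average of $R_\Bayes(\hH_n,\mbpi)$ under a prior on $\Pi$.
\end{enumerate}
In (iii) we assume that the prior does not depend on $n$ and has $(0,0)$ in its support. The uniform prior on the feasible polygon is an example.

\begin{theorem}\label{thm:minimax}
Let $0<p<\beta$, $\tP_0=\Bern(p)$ and $\tP_1=\Bern(1-\beta)$, and let $\Pi$ be the set of all feasible points. Then (W) and (V) hold, but no sequence of rules selected by (i), (ii) or (iii) attains a fraction larger than $\log(1/\beta)/\log(1/p)$. For fixed $\eps$, this bound tends to zero as $p\to0$.
\end{theorem}
\begin{IEEEproof}
We have $V(\tP_0,\tP_1)=1-\beta-p$, $\tnu_0=p/(1-\beta)$ and $\tnu_1=\beta/(1-p)$, so both conditions hold. The feasible pairs are $(\Bern(x),\Bern(1-y))$ with $0\le x\le p$ and $0\le y\le\beta$. Let $t^\ast\in(p,1-\beta)$ solve $d(t^\ast\|p)=d(t^\ast\|1-\beta)$, and call the common value $\tC$. Then $\tC\le d(0\|1-\beta)=\log(1/\beta)$.

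Fix $t\in(t^\ast,1-\beta)$, so that $d(t\|1-\beta)<\tC<d(t\|p)$. Let $T_n$ be the set of sequences with $k=\lceil nt\rceil$ ones. We claim that for large $n$, each selected rule decides $h_1$ with probability at least $1/2$ on a uniformly random element of $T_n$.

By \eqref{eqn:binomial} and monotonicity of binomial tails in the mean, thresholding the proportion of ones at $t^\ast$ has risk at most $(w_0+w_1)e^{-n\tC}$ throughout $\Pi$. A rule selected by (i) or (ii) therefore has risk at most $2(w_0+w_1)e^{-n\tC}$ at $\mbpi=(0,0)$. The probability $\tP_1^{\otimes n}(T_n)=e^{-nd(t\|1-\beta)+o(n)}$ is exponentially larger than this, which proves the claim for (i) and (ii).

A rule selected by (iii) compares the two prior-averaged likelihoods, weighted by $w_0$ and $w_1$. On $T_n$, the averaged null likelihood is at most $p^k(1-p)^{n-k}$, since $x\le p<k/n$. The averaged alternative likelihood is at least $(1-\beta)^k\beta^{n-k}e^{-o(n)}$, since every neighborhood of $(0,0)$ has positive prior mass. The ratio of the second to the first is at least
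\[
\exp\bigl(n\,d(t\|p)-n\,d(t\|1-\beta)-o(n)\bigr)\to\infty.
\]
This proves the claim for (iii).

Now take the feasible pair $(\Bern(p),\Bern(1))$, whose Chernoff information is $\log(1/p)$. By the claim, $R_0\ge\frac12\tP_0^{\otimes n}(T_n)=e^{-nd(t\|p)+o(n)}$ for this pair. Letting $t$ decrease to $t^\ast$ shows that the exponent of the selected rules is at most $\tC\le\log(1/\beta)$.
\end{IEEEproof}

\section{Numerical Examples}
\label{sec:numerical}

Table~\ref{tab:xi} evaluates \eqref{eqn:constants}. The second row is the total variation distance that yields the same fraction without side information. The last row is the corresponding factor in sample size, relative to a designer who knows the proportions, as the target risk tends to zero. This factor stays above $2$ for every $\eps>0$, although nothing is lost when $\eps=0$.

\begin{table}[ht]
\centering
\caption{The optimal worst-case fraction of the Chernoff exponent.}
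\label{tab:xi}
\begin{tabular}{c|cccccc}
$\eps$ & $0.5$ & $0.3$ & $0.2$ & $0.1$ & $0.01$ & $\to0$\\ \hline
$(1-\eps)/(1+\eps)$ & $0.333$ & $0.538$ & $0.667$ & $0.818$ & $0.980$ & $1$\\
$\xi(\eps)$ & $0.0536$ & $0.1168$ & $0.1640$ & $0.2308$ & $0.3509$ & $1/2$\\
$1/\xi(\eps)$ & $18.7$ & $8.56$ & $6.10$ & $4.33$ & $2.85$ & $2$
\end{tabular}
\end{table}

To illustrate Theorem~\ref{thm:minimax}, take $\tP_0=\Bern(10^{-6})$ and $\tP_1=\Bern(10/11)$ with no side information. Suppose that the true pair is $(\Bern(10^{-6}),\Bern(1))$, whose optimal exponent is $13.82$. In the proof of the theorem, $t^\ast\approx0.1488$ and $\tC\approx1.635$, so the rules selected by (i)--(iii) have exponent below $1.64$. Here $V(\tP_0,\tP_1)\approx0.9091$, and Corollary~\ref{cor:noSide} gives a fraction of about $0.283$. The rule $\hH_n^\circ$, built for the corresponding $\eps$, therefore has exponent above $3.9$.

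\section{Conclusion}
\label{sec:conclusion}

We have determined how much of the true Chernoff exponent can be guaranteed when two likelihoods contaminate each other and the contaminated distributions are known. With both proportions at most $\eps$, the worst case over all likelihoods is exactly $\xi(\eps)$, and it occurs for a symmetric Bernoulli pair. The same function describes the case of no side information. Minimizing the largest risk or the largest additive deviation gives no positive guarantee of this kind. Particular likelihoods may allow a fraction above $\xi(\eps)$, and we have not determined the sharp constant when the two proportions have different upper bounds.

\end{document}
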